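# Minimax Optimal Nonignorable Matrix Completion with Row- and Column-Specific Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonignorable matrix completion, the chance of observing an entry depends on its value. Existing pseudo-likelihood guarantees assume that this dependence has one shape shared by the whole matrix. We let every row and every column have its own unknown selection function, and we determine the minimax risk of estimating the identifiable part of the parameter matrix. For an $n\times n$ matrix of rank $r$ with about $N\ge n\log n$ observed continuous entries, the mean squared error is, up to constants,
$$\min\Big\{\frac{rn}{N},\sqrt{\frac nN}\Big\}+\Big(\frac{n}{N^2}\Big)^{\frac{2s}{2s+1}},$$
where $s$ is the sum of the Hölder exponents of the row and column selection functions. The first term is the rate under missingness completely at random. Two-way selection therefore leaves the rate unchanged when $s\ge 1/4$, and for every $s>0$ when the sampling is very sparse. At $s=0$, uniformly consistent estimation is impossible. The rate is attained in polynomial time by pairing nearly tied entries across the entire matrix.

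*Keywords:* missing not at random, incidental parameters, minimax rate, balancing weights, semiparametric generalized linear model

## 1 Introduction

Matrix completion aims to recover a low-rank parameter matrix from a few noisy entries, such as the ratings that users give to items. When the entries are missing completely at random (MCAR), the problem is well understood. From $N$ observations, an $n\times n$ matrix of rank $r$ can be estimated with mean squared error of order about $rn/N$ (Koltchinskii et al., 2011; Negahban and Wainwright, 2012; Klopp, 2014).

Ratings, however, are often missing because of what they would have been. One line of work lets the observation probability depend on the parameter matrix or on latent factors (Bhattacharya and Chatterjee, 2022; Agarwal et al., 2021; Chen et al., 2026). Dependence on the realized value also distorts the distribution of the observed entries. Sportisse et al. (2020) treat this with a parametric mechanism, and Jin et al. (2022) use covariates. Li et al. (2024) and A, Zhang, Zeng and Zhang (2025) remove an unspecified selection function by the pairwise conditioning of Liang and Qin (2000).

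The work of A et al. (2025) is our starting point. They assume that entry $(i,j)$ with value $x$ is observed with probability $a_{ij}\pi(x)$. Using a row- and column-wise U-statistic, they attain the MCAR rate up to logarithmic factors, and without them under dense sampling. They list the relaxation of this mechanism first among their open directions.

The restriction is substantial. Some users report only what they love and others mainly complain, while items differ in which opinions they attract. A mechanism that allows both effects is
$$\mathbb P(W_{ij}=1\mid X_{ij}=x)=a_{ij}\,\pi(x)\,\varphi_i(x)\,\psi_j(x).\tag{1}$$
Its logarithm contains all two-way interactions among row, column and value. The only larger hierarchical log-linear mechanism is the unrestricted one, under which identification fails.

Conditioning cannot handle (1). A pair from one row cancels $\varphi_i$ but retains the column functions, and a pair from one column does the reverse. With continuous outcomes, the sets of values seen in the rows and columns together determine the data, so nothing random remains after conditioning on them. Nor can the $2n$ functions be estimated accurately, since each may be seen through only $\log n$ observations.

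This paper makes three contributions.

1. We construct a polynomial-time estimator under (1) that never estimates the selection functions. One of the two families may be merely measurable.
2. We prove a matching lower bound, with no logarithmic gap, for all ranks, all Hölder exponents in $[0,1]$, and all sampling rates down to $\log n$ observations per row.
3. We locate the phase transition. For bounded rank and $n^\gamma$ observations per row, the MCAR rate is attainable if and only if $s\ge\gamma/(2+2\gamma)$.

Several ingredients come from earlier work. The weights that balance the observation pattern are a variant of those of Wang et al. (2021). Removing an odds ratio by inverse weighting, with a product-form bias, appears in Tchetgen Tchetgen et al. (2010). Statistics built from nearby observations, and mixture lower bounds for them, appear in Robins et al. (2008, 2009), Shen et al. (2020) and Neykov et al. (2021). Our concentration lemma uses the light and heavy couples of Kahn and Szemerédi (Friedman et al., 1989). A related two-way nuisance structure arises in the longitudinal networks of He et al. (2023). There a full network is seen at each time point, whereas here each value is seen only once.

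Section 2 gives the model and the estimator, Section 3 states the statistical results, and Section 4 concludes. All proofs are in the Supplement Material that follows.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\star$ and $\|\cdot\|_\infty$ for the spectral, Frobenius, nuclear and entrywise supremum norms. The Ky Fan norm $\|A\|_{(k)}$ is the sum of the $k$ largest singular values $\sigma_1(A),\dots,\sigma_k(A)$. The max norm $\|A\|_{\max}$ is the infimum, over factorizations $A=UV^\top$, of the largest row norm of $U$ times the largest row norm of $V$. The product $\circ$, and division, $\exp$ and $\log$ of matrices, are entrywise. Let $J=\mathbf 1\mathbf 1^\top$ and $P=I-J/n$, and let $E_{ij}$ be the matrix with a single 1 at position $(i,j)$. An entry $(i,j)$ is often abbreviated to $e$.

## 2 Two-Way Nonignorable Missing Mechanism and Matrix Estimation

### 2.1 The Observation Model

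The pairs $(X_{ij},W_{ij})$, $1\le i,j\le n$, are independent. We see $W_{ij}\in\{0,1\}$, and we see $X_{ij}$ when $W_{ij}=1$. Missingness follows (1). As in A et al. (2025), the outcomes follow a semiparametric generalized linear model: $X_{ij}$ has Lebesgue density
$$\mathbb P(x\mid m_{ij},f)\propto\exp\{x\,m_{ij}+f(x)\}.\tag{2}$$
The matrix $M=(m_{ij})$ has low rank. All of $f,\pi,\varphi_i,\psi_j$ and $a_{ij}$ are unknown.

Our target is the user–item interaction
$$M^\circ=PMP.$$
It is identifiable. Indeed, the observed data determine the matrix of log-densities of $\mathbb P(W_{ij}=1,X_{ij}\in dx)$. Multiplying this matrix by $P$ on both sides gives an affine function of $x$ with slope $M^\circ$.

Additive row and column effects are confounded with selection. Adding $c_i+c_j'$ to $m_{ij}$ is offset by multiplying $\varphi_i$ by $\exp(-c_ix)$ and $\psi_j$ by $\exp(-c'_jx)$, and rescaling $a_{ij}$.

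Fix $\alpha>0$, $L\ge10$ and $s_1,s_2\in[0,1]$.

**Assumption.**

**(a)** $\operatorname{rank}(M)\le r$ and $\|M\|_{\max}\le\alpha$.

**(b)** $a_{ij}\in[p/L,p]$, where $\log n/n\le p\le1$. On $[0,1]$, the densities (2) lie in $[1/L,L]$, and $\pi,\varphi_i,\psi_j$ lie in $[1/L,1]$.

**(c)** For distinct $x,y\in[0,1]$,
$$|\varphi_i(x)-\varphi_i(y)|\le L|x-y|^{s_1},\qquad|\psi_j(x)-\psi_j(y)|\le L|x-y|^{s_2}.$$

Let $\mathcal P$ be the resulting class of distributions, and put
$$d=np,\qquad N=n^2p,\qquad s=s_1+s_2,\qquad\rho=(n/N^2)^{s/(2s+1)}.$$

Assumption (a) says that the latent factors are bounded. For bounded rank it is equivalent to an entrywise bound, since $\|M\|_\infty\le\|M\|_{\max}\le\sqrt r\|M\|_\infty$. No lower bound on singular values is required. Assumptions (b) and (c) concern only one interval, so unbounded outcomes such as Gaussian ones are covered. The functions $f$ and $\pi$ need no smoothness, and an exponent of zero in (c) imposes no restriction.

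By transposing, we assume $s_2\ge s_1$ throughout.

### 2.2 The Proposed Estimator

Let $s>0$. The estimator uses three tuning constants, $\eta,\ell\in(0,1/2]$ and $C_*\ge1$, which do not depend on $n$, $p$ or $r$.

*Localization and balancing.* We keep the observations in a window of fixed length and rescale them:
$$V_{ij}=W_{ij}1\{0\le X_{ij}<2\ell\},\qquad T_{ij}=X_{ij}/\ell.$$
Given $V$, the law of the retained values does not involve the $a_{ij}$. The effect of the $a_{ij}$ on $V$ itself is removed by the weights
$$\Omega\in\arg\min\big\{\|\Omega-J\|:\ 0\le\Omega_{ij}\le L^5V_{ij}/(\ell p)\big\}.\tag{3}$$

*Ties.* Divide $[0,1)$ into $K$ bins $I_b=[t_{b-1},t_b)$, where $h=1/K$ and $t_b=bh$. Call bin $b$ a *tie* if it contains exactly two retained values. Denote their positions by $e=(i,j)$ and $e'=(i',j')$, and define
$$C_{ee'}=E_{ij}+E_{i'j'}-E_{ij'}-E_{i'j}.$$
This contrasts the observed pair with the pair obtained by exchanging its columns. Both pairs use the same rows and columns at nearly the same value, so they have nearly the same product of selection functions. The exchanged positions need not be observed.

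*Estimating function.* For a $2n\times n$ matrix $\Theta=\binom AB$, write $\Theta(t)=A+tB$. The block $B$ will estimate $\ell M^\circ$, and $A$ will absorb the normalizing constants. Let
$$\mathcal C=\{\Theta:\ A=PAP,\ B=PBP,\ \|A\|_{\max}\le\eta,\ \|B\|_{\max}\le\eta\}.$$
With $z_b=(1,t_b)^\top$, define the $2n\times n$ matrices
$$\Psi(\Theta)=\frac1{n^2h}\sum_{\text{ties }b}\Omega_e\Omega_{e'}\exp\{-\Theta_e(t_b)-\Theta_{e'}(t_b)\}\;z_b\otimes C_{ee'},\tag{4}$$
$$\mathcal H(\Delta)=\frac1{n^2h}\sum_{\text{ties }b}\Omega_e\Omega_{e'}\{\Delta_e(t_b)+\Delta_{e'}(t_b)\}\;z_b\otimes C_{ee'}.\tag{5}$$
The linear map $-\mathcal H$ is the derivative of $\Psi$ at zero.

To see the idea, suppose that two positions are drawn independently with probabilities proportional to a positive matrix $R$. The mean of $C_{ee'}$ is then proportional to $(\mathbf 1^\top R\mathbf 1)R-RJR$, which vanishes exactly when $R$ has rank one. Solving $\Psi(\Theta)\approx0$ thus seeks a tilt after which only a row factor and a column factor remain at each value.

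### 2.3 Optimization Algorithm

Narrower bins have less bias but yield fewer ties, and the best compromise depends on the norm in which error is measured. For integers $1\le k\le\sqrt d$, set
$$K_k=\Big\lceil C_*\max\Big\{N,\Big(\frac{N^2}{k^2n}\Big)^{\frac1{2s+1}}\Big\}\Big\rceil,\qquad\varepsilon_k=\frac k{\sqrt d}+k^{\frac{2s}{2s+1}}\rho.$$

> **Algorithm 1.**
>
> 1. Compute $\Omega$ from (3).
> 2. For each $k\le\sqrt d$, form $\Psi$ and $\mathcal H$ with $K=K_k$. Starting from $\Theta_0=0$, run $\lceil\log_2n\rceil$ steps of
> $$\Theta_{l+1}\in\arg\min_{\Theta\in\mathcal C}\|\Psi(\Theta_l)-\mathcal H(\Theta-\Theta_l)\|_{(k)}.\tag{6}$$
> Let $\hat M_k$ be the lower block of the last iterate, divided by $\ell$.
> 3. Compute
> $$\tilde M\in\arg\min_{\|Z\|_\star\le\alpha n}\ \max_{k\le\sqrt d}\ \|Z-\hat M_k\|_{(k)}/\varepsilon_k.$$
> 4. Return a best rank-$r$ approximation $\hat M$ of $\tilde M$.

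The minimizations in steps 1–3 are semidefinite programs of polynomial size, and it suffices to solve each to additive accuracy 1. Ties are found by sorting. The algorithm therefore runs in polynomial time.

## 3 Statistical Guarantee

Below, $\kappa$ denotes a constant depending only on $(\alpha,L)$. The constants $c$ and $C$ may also depend on $s_1,s_2$ and the tuning constants. All three may change from line to line. We assume that $n$ exceeds a sufficiently large constant.

The first lemma describes the effect of localization. Let $q_{ij}$ be the density of $T_{ij}$ given $V_{ij}=1$, and let $q(t)=(q_{ij}(t))$.

**Lemma 3.1.** *Assume (a)–(c) and $s>0$. For each $\eta\in(0,1/2]$ and all $\ell\le\ell_0(\eta,\alpha,L,s_2)$, there is $\Theta_\star\in\mathcal C$ with lower block $\ell M^\circ$ such that*
$$q(t)=w(t)\,F(t)G(t)^\top\circ\exp\Theta_\star(t),\qquad0\le t<2.$$
*Here $w(t)$ and $F_i(t)$ lie in $[1/\kappa,\kappa]$, and $|G_j(t)-1|\le\eta$. The functions $F_i$ and $G_j$ are Hölder with exponents $s_1$ and $s_2$ and constant $\kappa$.*

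The ties are dependent, and the iterates (6) reuse the data. We therefore need a spectral bound that is uniform over exponentially many weightings. Call a nonnegative random $n\times n$ matrix $\Lambda$ *$D$-dominated* if, for every fixed nonnegative matrix $Q$,
$$\mathbb E\exp\langle Q,\Lambda\rangle\le\exp\Big\{\frac Dn\sum_{i,j}(\exp Q_{ij}-1)\Big\}.$$

**Lemma 3.2.** *Let $(\mathcal F_b)$ be a filtration with finitely many steps. Let $U_b$ be adapted, with values in $\{0\}\cup\{E_{ij}\}$. Let $\xi_b^\chi\in[-1,1]$ be adapted, with $\chi$ ranging over a fixed set of at most $\exp(C'n)$ elements. Suppose that $\sum_bU_b$ and $\sum_b\mathbb E[U_b\mid\mathcal F_{b-1}]$ are both $D$-dominated, where $D\ge\log n$. Then, with probability at least $1-n^{-10}$,*
$$\max_\chi\Big\|\sum_b\big(\xi_b^\chi U_b-\mathbb E[\xi^\chi_bU_b\mid\mathcal F_{b-1}]\big)\Big\|\le C\sqrt D,$$
*where $C$ depends only on $C'$.*

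The next lemma takes the place of restricted strong convexity. It shows that $\Psi$ is close to a well-conditioned linear map on all of $\mathcal C$.

**Lemma 3.3.** *There are $C_*,\kappa_0\ge1$, depending only on $(\alpha,L)$, such that the following holds in the setting of Lemma 3.1. Fix $k\le\sqrt d$ and $K=K_k$. With probability at least $1-Cn^{-10}$, there is a $2n\times2n$ matrix $H$ such that, for all $\Theta\in\mathcal C$ and $\Delta\in\mathcal C-\mathcal C$,*
$$\|H\Delta\|_{(k)}\ge\|\Delta\|_{(k)}/\kappa_0,\tag{7}$$
$$\|\Psi(\Theta)+H(\Theta-\Theta_\star)\|_{(k)}\le\kappa_0\eta\|\Theta-\Theta_\star\|_{(k)}+Cn\varepsilon_k,\tag{8}$$
$$\|\mathcal H(\Delta)-H\Delta\|_{(k)}\le\kappa_0\eta\|\Delta\|_{(k)}+Cn\varepsilon_k.\tag{9}$$

Since $\kappa_0$ does not depend on $\eta$ or $\ell$, we can now fix $\eta=1/(9\kappa_0^2)$ and then $\ell=\ell_0$.

**Theorem 3.1.** *Assume (a)–(c) and $s>0$. With probability at least $1-Cn^{-9}$, the iterates (6) satisfy*
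$$\|\Theta_l-\Theta_\star\|_{(k)}\le2^{-l}n+Cn\varepsilon_k\qquad\text{for all }l\ge0\text{ and }k\le\sqrt d,$$
*and the output of Algorithm 1 satisfies*
$$\frac{\|\hat M-M^\circ\|_F^2}{n^2}\le C\Big(\min\Big\{\frac rd,\frac1{\sqrt d}\Big\}+\rho^2\Big),\qquad\frac{\|\hat M-M^\circ\|^2}{n^2}\le C\Big(\frac1d+\rho^2\Big).$$
*The last two bounds also hold in expectation.*

No estimator can improve on these bounds.

**Theorem 3.2.** *For all $s_1,s_2\in[0,1]$, all $1\le r\le n$, and every estimator $\check M$,*
$$\sup_{\mathcal P}\mathbb E\frac{\|\check M-M^\circ\|_F^2}{n^2}\ge c\Big(\min\Big\{\frac rd,\frac1{\sqrt d}\Big\}+\rho^2\Big),\qquad\sup_{\mathcal P}\mathbb E\frac{\|\check M-M^\circ\|^2}{n^2}\ge c\Big(\frac1d+\rho^2\Big).$$
*This remains true when $f$ and $\pi$ are known, with $\exp f$ the indicator of $[0,1]$ and $\pi\equiv1$.*

When $s=0$ we have $\rho=1$, and the zero matrix attains the lower bound. Together with Theorem 3.1, this gives the minimax rate in every case.

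**Corollary 3.1.** *Uniformly over $1\le r\le n$ and $n\log n\le N\le n^2$,*
$$\inf_{\check M}\sup_{\mathcal P}\mathbb E\frac{\|\check M-M^\circ\|_F^2}{n^2}\asymp\min\Big\{\frac{rn}N,\sqrt{\frac nN}\Big\}+\Big(\frac n{N^2}\Big)^{\frac{2s}{2s+1}},$$
*with constants depending only on $\alpha,L,s_1,s_2$.*

The first term is already necessary under MCAR, as the proof of Theorem 3.2 shows. Its square-root branch is the familiar rate for max-norm balls (Cai and Zhou, 2016). The second term is the price of two-way selection. For bounded rank, comparing the two terms gives the following regimes.

| Observations per row | Minimax risk | MCAR rate attainable exactly when |
|---|---|---|
| $d\asymp n$ | $n^{-1}+n^{-6s/(2s+1)}$ | $s\ge1/4$ |
| $d=n^\gamma$, $0<\gamma\le1$ | $n^{-\gamma}+n^{-2s(1+2\gamma)/(2s+1)}$ | $s\ge\gamma/(2+2\gamma)$ |
| $\log n\le d=n^{o(1)}$ | $1/d$ if $s>0$, and $1$ if $s=0$ | $s>0$ |

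Only the sum $s_1+s_2$ matters. For example, if the item functions are $\tfrac14$-Hölder, the user functions can be any measurable functions satisfying (b), at no cost in rate. Some smoothness is indispensable, however: at $s=0$ the target is identifiable, yet the minimax risk does not tend to zero.

The mechanism of A et al. (2025) is the case $\varphi_i=\psi_j=1$. Under (a) and (b), Theorem 3.1 gives the rate $rn/N$ in that case with no logarithmic factor, for all $N\ge n\log n$.

## 4 Conclusion

We have determined the minimax rate of matrix completion with continuous outcomes when the missing mechanism contains all two-way interactions of row, column and value. The selection functions do not have to be learned. Nearly tied entries from different rows and columns cancel them at a resolution of $1/N$ or finer, which is why so little smoothness is needed.

The results concern rates, and we report no numerical experiments. The estimator discards a constant fraction of the data, uses the class parameters for tuning, and costs more than a proximal gradient method. We have treated square matrices with comparable observation probabilities. Adaptive tuning, efficient constants and entrywise inference remain open.

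## Supplement Material

### S.1 Preliminaries

The max norm is a norm. Directly from its definition,
$$\|A\circ B\|_{\max}\le\|A\|_{\max}\|B\|_{\max},\qquad\|PAP\|_{\max}\le4\|A\|_{\max},\qquad\|A\|_{(k)}\le\|A\|_\star\le n\|A\|_{\max}.$$
In particular, entrywise power series can be bounded term by term in max norm. Beyond textbook facts, we use two published results.

**Grothendieck's inequality** (see Srebro and Shraibman, 2005). Every matrix $A$ lies in $2\|A\|_{\max}$ times the convex hull of $\{uv^\top:u,v\in\{\pm1\}^n\}$.

Changing the signs of rows and columns preserves singular values, so this implies
$$\|A\circ B\|_{(k)}\le2\|A\|_{\max}\|B\|_{(k)}.\tag{10}$$

**Heavy couples** (Cook, Goldstein and Johnson, 2018, Lemma 6.6). Let $A$ be a symmetric nonnegative $n'\times n'$ matrix with row sums at most $D'$, and let $c_0>0$, $c_1>1$, $c_2\ge0$. For nonempty $\mathcal S,\mathcal T\subseteq[n']$, put
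$$y=\sum_{i\in\mathcal S,\,j\in\mathcal T}A_{ij},\qquad\mu=c_0D'|\mathcal S||\mathcal T|/n',\qquad m=\max\{|\mathcal S|,|\mathcal T|\}.$$
Suppose that every such pair satisfies
$$y\le c_1\mu\quad\text{or}\quad y\log(y/\mu)\le c_2\,m\log(\mathrm en'/m).\tag{11}$$
Then, for every unit vector $x$, the sum of $|x_ix_j|A_{ij}$ over the pairs with $|x_ix_j|>\sqrt{D'}/n'$ is at most $C(c_0,c_1,c_2)\sqrt{D'}$.

### S.2 Proof of Lemma 3.1

Let $w$ be the probability density on $[0,2)$ proportional to $\exp\{f(\ell t)\}\pi(\ell t)$. By (a) and (b), it lies in $[1/\kappa,\kappa]$. Put
$$F^0_i(t)=\frac{\varphi_i(\ell t)}{\int_0^2w(t')\varphi_i(\ell t')\,dt'},\qquad G^0_j(t)=\frac{\psi_j(\ell t)}{\psi_j(0)},\qquad Z=\int_0^2w\,F^0G^{0\top}\circ\exp(t\ell M)\,dt.$$
Then $q(t)=w\,F^0G^{0\top}\circ\exp\Gamma(t)$, where $\Gamma(t)=t\ell M-\log Z$.

We have $\int wF^0\mathbf 1^\top dt=J$, $|G_j^0-1|\le\kappa\ell^{s_2}$ and $\|\exp(t\ell M)-J\|_{\max}\le\kappa\ell$. Hence $\|Z-J\|_{\max}\le\kappa\ell^{s_2}$. Since $s_2>0$, the series for the logarithm gives $\|\log Z\|_{\max}\le\kappa\ell^{s_2}$ for small $\ell$.

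Define $\Theta_\star(t)=P\Gamma(t)P$. Its blocks are $-P(\log Z)P$ and $\ell M^\circ$, and both have max norm at most $\kappa\ell^{s_2}$. Moreover,
$$\Gamma(t)-\Theta_\star(t)=x(t)\mathbf 1^\top+\mathbf 1y(t)^\top,\qquad x=\Gamma\mathbf 1/n,\quad y=P\Gamma^\top\mathbf 1/n.$$
The coordinates of $x$ and $y$ are affine in $t$, with values and slopes at most $\kappa\ell^{s_2}$ in absolute value. Take $F_i=F_i^0\exp x_i$ and $G_j=G^0_j\exp y_j$. All the claims hold once $\kappa\ell^{s_2}\le\eta$. ∎

### S.3 Proof of Lemma 3.2

Write $\Lambda=\sum_bU_b$ and $\bar\Lambda=\sum_b\mathbb E[U_b\mid\mathcal F_{b-1}]$, and let $S^\chi$ be the centered sum in the lemma. Put $\tau=4\sqrt D/n$. For unit vectors $u,v$, split $uv^\top=Q^{\rm l}+Q^{\rm h}$, where $Q^{\rm l}$ retains the entries of absolute value at most $\tau$.

*Heavy part.* Consider the symmetric dilation $\left(\begin{smallmatrix}0&\Lambda\\\Lambda^\top&0\end{smallmatrix}\right)$, with $n'=2n$. By domination, each row sum exceeds $D'=16D$ with probability at most $\exp(-14D)\le n^{-14}$.

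We check (11) with $c_0=1/8$, $c_1=30$ and $c_2=60$, so that $\mu=D|\mathcal S||\mathcal T|/n$. The block sum $y$ is at most twice the sum of $\Lambda$ over a set of at most $|\mathcal S||\mathcal T|$ positions. Chernoff's bound therefore gives, for $y_0\ge30\mu$,
$$\mathbb P(y\ge y_0)\le(2\mathrm e\mu/y_0)^{y_0/2}\le(\mu/y_0)^{y_0/4}.$$
So a given pair violates (11) with probability at most $(2\mathrm en/m)^{-15m}$. There are at most $(2\mathrm en/m)^{2m}$ pairs for each $m$, and $(2\mathrm en/m)^m\ge2\mathrm en$. Thus (11) holds for all pairs with probability at least $1-n^{-12}$.

The same argument applies to $\bar\Lambda$. Apply the heavy couples bound to $x=(|u|,|v|)/\sqrt2$. With probability at least $1-6n^{-12}$, for all $u,v,\chi$,
$$|\langle Q^{\rm h},S^\chi\rangle|\le\langle|Q^{\rm h}|,\Lambda+\bar\Lambda\rangle\le C\sqrt D.$$

*Light part.* Fix $u,v,\chi$, and let $Y_b=\xi_b^\chi\langle Q^{\rm l},U_b\rangle/\tau\in[-1,1]$. Then
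$$\sum_b\mathbb E[Y_b^2\mid\mathcal F_{b-1}]\le\Sigma:=\langle Q^{\rm l}\circ Q^{\rm l},\bar\Lambda\rangle/\tau^2.$$
The inequality $\exp y\le1+y+y^2$ on $[-1,1]$ and successive conditioning give
$$\mathbb E\exp\{\langle Q^{\rm l},S^\chi\rangle/\tau-\Sigma\}\le1.$$
Domination gives $\mathbb E\exp\Sigma\le\exp\{2D/(n\tau^2)\}\le\exp n$. By Markov's inequality, for $\lambda>0$,
$$\mathbb P\big(\langle Q^{\rm l},S^\chi\rangle>2\lambda n\tau\big)\le2\exp(n-\lambda n).$$
Take a union bound over $\chi$ and over $u,v$ in a $\tfrac14$-net of the sphere of size at most $9^n$, with $\lambda$ a large constant. Since $n\tau=4\sqrt D$, and $\|S^\chi\|$ is at most twice the maximum of $u^\top S^\chi v$ over the net, the lemma follows. ∎

### S.4 Proof of Lemma 3.3

For $h=1/K_k$, the definition of $K_k$ gives
$$Nh\le\frac1{C_*},\qquad\frac{N^2h}n\ge c\log n,\qquad k\sqrt{\frac n{N^2h}}+h^s\le C\varepsilon_k,\qquad K\le Cn^4.\tag{12}$$
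The second inequality holds because $N^2h/n\ge c\min\{d,\,n^{2s/(2s+1)}\}$.

**Step 1: the conditional law of a tie.** Define
$$\bar q_b=\frac1h\int_{I_b}q(t)\,dt,\qquad S_b=\int_{t_b}^2q(t)\,dt,\qquad Y_{b,e}=1\{V_e=1,\ T_e\ge t_{b-1}\}.$$
By Lemma 3.1, $\|\bar q_b\|_{\max}\le\kappa$. Since $t_b\le1$, we also have $S_{b,e}\ge1/\kappa$.

Order the two members of each tie by a fair coin. This changes neither (4) nor (5). Let $\mathcal F_b$ be generated by $V$, the sets of entries falling in each of the first $b$ bins, and the corresponding coins.

Given $\mathcal F_{b-1}$, the entries fall in $I_b$ independently, with probabilities $hY_{b,e}\bar q_{b,e}/S_{b-1,e}$. The corresponding odds are
$$o_{b,e}=hY_{b,e}\,\bar q_{b,e}/S_{b,e}\le\kappa_1hV_e,$$
for some $\kappa_1(\alpha,L)\ge1$. Let $\gamma_b$ be the conditional probability that $I_b$ is empty. Then, for $e\ne e'$,
$$\mathbb P\big(\text{bin }b\text{ is the ordered tie }(e,e')\mid\mathcal F_{b-1}\big)=\tfrac12\gamma_b\,o_{b,e}\,o_{b,e'}.\tag{13}$$

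The matrix $V$ has independent entries with means $p_e\in[\ell p/L^5,p]$, so it is $d$-dominated. Let $\mathcal G\in\mathcal F_0$ be the event that all its row and column sums are at most $16d$. As in S.3, $\mathbb P(\mathcal G)\ge1-2n^{-13}$. Choose $C_*=32\kappa_1^2$. On $\mathcal G$, we then have $\gamma_b\ge1-16\kappa_1Nh\ge1/2$.

Introduce the symmetric bilinear map
$$\Phi(R,R')=\frac1{2n^2}\sum_{e,e'}R_eR'_{e'}C_{ee'}=\frac{(\mathbf 1^\top R'\mathbf 1)R+(\mathbf 1^\top R\mathbf 1)R'-RJR'-R'JR}{2n^2}.$$
It satisfies
$$\|\Phi(R,R')\|_{(k)}\le\frac2n\|R\|_{(k)}\|R'\|_{(k)},\qquad\Phi(R,R)=0\ \text{ if }R\text{ has rank one}.\tag{14}$$

Put $\Omega^{(b)}=\Omega\circ Y_b/S_b$ and $R_b(\Theta)=\Omega^{(b)}\circ\bar q_b\circ\exp\{-\Theta(t_b)\}$. Replace the contribution of each bin to (4) and (5) by its conditional mean given $\mathcal F_{b-1}$. By (13) and $C_{ee}=0$, the results are exactly
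$$\begin{aligned}\bar\Psi(\Theta)&=h\sum_b\gamma_b\,z_b\otimes\Phi\big(R_b(\Theta),R_b(\Theta)\big),\\\bar{\mathcal H}(\Delta)&=h\sum_b\gamma_b\,z_b\otimes2\Phi\big(R_b(0),R_b(0)\circ\Delta(t_b)\big).\end{aligned}\tag{15}$$

**Step 2: uniform concentration.** We apply Lemma 3.2 to each of the four terms of $C_{ee'}$, with
$$D=\max\{256\kappa_1^2N^2h/n,\ \log n\}\le CN^2h/n.$$
Set $U_b=0$ outside $\mathcal G$ and whenever $b$ is not a tie.

First let $U_b=E_{ij'}$. By (13), each position has conditional probability at most $\kappa_1^2h^2(16d)^2\le hD/n$. Successive conditioning shows that $\Lambda=\sum_bU_b$ is $D$-dominated. So is $\bar\Lambda$, whose entries are at most $D/n$. The term $E_{i'j}$ is symmetric.

Next let $U_b=E_{ij}$, and put $\theta=16\kappa_1^2Nh\le1$. Position $e$ has conditional probability at most $h\theta V_e$, so $\bar\Lambda\le\theta V$. Each step selects at most one position. Expanding over distinct bins therefore gives, for every set $\mathcal S$ of positions,
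$$\mathbb E\Big[\prod_{e\in\mathcal S}\Lambda_e\ \Big|\ V\Big]\le\prod_{e\in\mathcal S}\theta V_e.$$
An entry belongs to at most one bin, so $\Lambda_e\in\{0,1\}$ and $\exp\langle Q,\Lambda\rangle=\prod_e\{1+(\exp Q_e-1)\Lambda_e\}$. Hence
$$\mathbb E\exp\langle Q,\Lambda\rangle\le\prod_e\{1+\theta p(\exp Q_e-1)\}.$$
The same bound holds for $\bar\Lambda$, because $\exp(\theta y)-1\le\theta(\exp y-1)$. Since $\theta p\le D/n$, both matrices are $D$-dominated. The term $E_{i'j'}$ is symmetric.

Let $\mathcal X$ be the set of functions
$$\chi(b,e,e')=1\{b\ge b_0\}\,u_iv_ju'_{i'}v'_{j'},\qquad1\le b_0\le K,\quad u,v,u',v'\in\{\pm1\}^n.$$
It has at most $16^nK$ elements. Apply Lemma 3.2 with $\xi_b^\chi=(\ell p/L^5)^2\,\Omega_e\Omega_{e'}\,\chi(b,e,e')$. The resulting bound extends by convexity to $\operatorname{conv}\mathcal X$.

This convex hull is compact, symmetric and closed under products, and it contains the functions $1$ and $t_b$. By Grothendieck's inequality, for $\Theta\in\mathcal C$ the function $\Theta_e(t_b)+\Theta_{e'}(t_b)$ lies in $8\eta\operatorname{conv}\mathcal X$. The exponential in (4) therefore lies in $\exp(8\eta)\operatorname{conv}\mathcal X$. The factor in braces in (5) lies in $16\eta\operatorname{conv}\mathcal X$. Thus, with probability at least $1-Cn^{-10}$, uniformly over $\Theta\in\mathcal C$ and $\Delta\in\mathcal C-\mathcal C$,
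$$\|\Psi(\Theta)-\bar\Psi(\Theta)\|_{(k)}+\|\mathcal H(\Delta)-\bar{\mathcal H}(\Delta)\|_{(k)}\le\frac{Ck\sqrt D}{n^2hp^2}\le Cnk\sqrt{\frac n{N^2h}}\le Cn\varepsilon_k.\tag{16}$$

**Step 3: removing the observation pattern.** Apply Lemma 3.2 with $D=d$, revealing the $V_e$ one at a time, with $U_e=V_eE_e$ and multipliers $\ell p/(L^5p_e)$. It gives
$$\|(V_e/p_e)_e-J\|\le C\sqrt d/p=Cn/\sqrt d.$$
The matrix $(V_e/p_e)_e$ is feasible in (3), so $\|\Omega-J\|\le Cn/\sqrt d$ as well. Now write
$$\Omega^{(b)}-\Omega=\Omega\circ(Y_b-S_{b-1})/S_b+h\,\Omega\circ\bar q_b/S_b.$$

The last matrix lies entrywise between $0$ and $\kappa h\Omega$, so its spectral norm is at most $Chn$. For the first matrix, apply Lemma 3.2 again. Start from $\sigma(V)$ and reveal the retained $T_e$ one at a time. Use $U_e=V_eE_e$ and the multipliers $cp\,\Omega_eY_{b,e}/S_{b,e}$, indexed by $b$. Here $\Lambda=\bar\Lambda=V$. We conclude that, with probability at least $1-2n^{-10}$,
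$$\max_b\|\Omega^{(b)}-J\|\le Cn/\sqrt d.\tag{17}$$

**Step 4: the bias within a bin.** Let $w_b$ be the average of $w$ over $I_b$. Let $F_b$ and $G_b$ be the $w$-weighted averages of the vectors $F$ and $G$ over $I_b$. The terms linear in $F-F_b$ and $G-G_b$ integrate to zero, so
$$\frac1h\int_{I_b}wFG^\top dt-w_bF_bG_b^\top=\frac1h\int_{I_b}w\,(F-F_b)(G-G_b)^\top dt.$$
The right side has max norm at most $\kappa h^{s_1}h^{s_2}$. Replacing $\Theta_\star(t)$ by $\Theta_\star(t_b)$ in $\bar q_b$ costs at most $\kappa h$ in max norm. Define
$$\tilde R_b(\Theta)=F_bG_b^\top\circ\exp\{\Theta_\star(t_b)-\Theta(t_b)\}.$$
By (10), (17) and $h\le d^{-1/2}$,
$$\|R_b(\Theta)-w_b\tilde R_b(\Theta)\|_{(k)}\le Cn(k/\sqrt d+h^s).$$
Since $k\le\sqrt d$, both matrices on the left have Ky Fan norm at most $Cn$. By (10), (12) and (14), replacing $R_b$ by $w_b\tilde R_b$ in (15) changes each expression by at most $Cn\varepsilon_k$.

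**Step 5: linearization.** Define
$$L_b=\frac1n\big\{(\mathbf 1^\top F_b)\operatorname{diag}(F_b)-F_bF_b^\top\big\},\qquad H=h\sum_b\gamma_bw_b^2\,(z_bz_b^\top)\otimes L_b.$$
We have $L_b\mathbf 1=0$ and
$$x^\top L_bx=\frac1{2n}\sum_{i,i'}F_{b,i}F_{b,i'}(x_i-x_{i'})^2\ge x^\top Px/\kappa.$$
Also $\gamma_b\ge1/2$ and $h\sum_bz_bz_b^\top\succeq I_2/32$. So $H\succeq(I_2\otimes P)/\kappa$, and these two matrices have the same kernel. Every $\Delta\in\mathcal C-\mathcal C$ therefore satisfies $\Delta=H^+H\Delta$, where the pseudoinverse has $\|H^+\|\le\kappa$. This proves (7).

Write $\Delta_b=\Delta(t_b)$. Then $\Delta_b\mathbf 1=0$, $\|\Delta_b\|_{\max}\le4\eta$ and $\|\Delta_b\|_{(k)}\le\sqrt2\|\Delta\|_{(k)}$. Direct substitution gives
$$2\Phi\big(F_b\mathbf 1^\top,\ F_b\mathbf 1^\top\circ\Delta_b\big)=L_b\Delta_b.$$
Suppose that $R'$ and $R''$ are within $\kappa\eta$ of $F_b\mathbf 1^\top$ in max norm. Bilinearity, (10) and (14) then give
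$$\|2\Phi(R',R''\circ\Delta_b)-L_b\Delta_b\|_{(k)}\le\kappa\eta\|\Delta\|_{(k)}.\tag{18}$$
By Lemma 3.1, this applies to $R'=R''=\tilde R_b(0)$. Summing over $b$ and using (16) and Step 4 proves (9).

For (8), take $\Delta=\Theta-\Theta_\star$ and put $R^0=F_bG_b^\top$. Then $R=\tilde R_b(\Theta)$ equals $R^0\circ\exp(-\Delta_b)$. Since $\Phi(R^0,R^0)=0$,
$$\Phi(R,R)=\Phi(R+R^0,R-R^0)=-2\Phi(R',R''\circ\Delta_b),$$
where
$$R'=\frac{R+R^0}2,\qquad R''=R^0\circ\sum_{m\ge0}\frac{(-\Delta_b)^{\circ m}}{(m+1)!}.$$
Both are within $\kappa\eta$ of $F_b\mathbf 1^\top$ in max norm, so (18) gives (8) in the same way.

The constants $\kappa$ in this step use only the bounds of Lemma 3.1 and $\gamma_b\in[1/2,1]$. They therefore depend only on $(\alpha,L)$. ∎

### S.5 Proof of Theorem 3.1

Work on the event that Lemma 3.3 holds for every $k\le\sqrt d$. Fix $k$, and put $x_l=\|\Theta_l-\Theta_\star\|_{(k)}$. By (8) and (9), for $\Theta\in\mathcal C$,
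$$\|\Psi(\Theta_l)-\mathcal H(\Theta-\Theta_l)+H(\Theta-\Theta_\star)\|_{(k)}\le\kappa_0\eta\big(2x_l+\|\Theta-\Theta_\star\|_{(k)}\big)+Cn\varepsilon_k.$$
Compare the objective in (6) at $\Theta_{l+1}$ and at $\Theta_\star$, and use (7). This gives
$$(1/\kappa_0-\kappa_0\eta)\,x_{l+1}\le4\kappa_0\eta\,x_l+Cn\varepsilon_k.$$
An optimization error of 1 is absorbed, because $n\varepsilon_k\ge1$. With $\eta=1/(9\kappa_0^2)$, we obtain $x_{l+1}\le x_l/2+Cn\varepsilon_k$. Since $x_0\le2\eta n\le n$, the first claim follows. In particular,
$$\|\hat M_k-M^\circ\|_{(k)}\le Cn\varepsilon_k.$$

The matrix $M^\circ$ is feasible in step 3 of the algorithm. So $\Xi=\tilde M-M^\circ$ satisfies $\|\Xi\|_{(k)}\le Cn\varepsilon_k$ for all $k\le\sqrt d$, and also $\|\Xi\|_\star\le2\alpha n$. Since $k\sigma_k(\Xi)\le\|\Xi\|_{(k)}$, we get, for every $k\le n$,
$$\frac{\sigma_k(\Xi)}n\le C\min\Big\{\frac1k,\ \frac1{\sqrt d}+k^{-\frac1{2s+1}}\rho\Big\}.\tag{19}$$

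The truncated singular value decomposition is a best approximation in every unitarily invariant norm, and $\hat M-M^\circ$ has rank at most $2r$. The triangle inequality therefore gives
$$\|\hat M-M^\circ\|\le2\sigma_1(\Xi),\qquad\|\hat M-M^\circ\|_F^2\le4\sum_{k\le2r}\sigma_k^2(\Xi).$$
The spectral bound now follows from (19). For the Frobenius bound, note that
$$\sum_{k\le2r}\min\{k^{-2},d^{-1}\}\le C\min\{r/d,\ d^{-1/2}\}.$$
If $s<1/4$, the remaining contribution from (19) is at most $C\rho^2\sum_kk^{-4/3}\le C\rho^2$. If $s\ge1/4$, then $N^2/n\ge d^3$ implies $\rho\le d^{-1/2}$, and the term involving $\rho$ in (19) is absorbed.

Finally, $\|\hat M-M^\circ\|_F\le2\alpha n$ always holds. The exceptional event thus adds only $O(n^{-9})$ to the normalized risks. ∎

### S.6 Proof of Theorem 3.2

Let $\exp f$ be the indicator of $[0,1]$, and let $\pi\equiv1$. Let $c_0>0$ be a small constant depending only on $\alpha$. For $l\le\lfloor n/2\rfloor$, let $y_l$ be the vector with $1$ at position $2l-1$, $-1$ at position $2l$, and zeros elsewhere.

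We use Assouad's method in the following form. Let $\zeta$ be a uniform sign vector. Suppose that flipping any one sign changes the conditional law of the data by Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, every real statistic $\hat\zeta_l$ then satisfies
$$\mathbb E(\hat\zeta_l-\zeta_l)^2\ge1/4.\tag{20}$$

**Step 1: the MCAR term.** Take $\varphi_i=\psi_j=1$ and $a_{ij}=p$. Let $r_0=\min\{r,\lfloor\sqrt d\rfloor\}$ and $\delta=c_0\sqrt{r_0/d}$. Choose vectors $u^{(1)},\dots,u^{(r_0)}$ with disjoint supports of size $2\lfloor n/(2r_0)\rfloor$, entries $\pm1$ on their supports, and zero sums. Put
$$M=\delta\sum_{k,l}\zeta_{kl}\,u^{(k)}y_l^\top.$$
Then $M=M^\circ$ has rank at most $r$, and $\|M\|_{\max}\le\delta\sqrt{r_0}\le c_0$.

Flipping one sign changes at most $2n/r_0$ entries by $2\delta$. An outcome in $[0,1]$ has variance at most $1/4$, so each such entry contributes divergence at most $p\delta^2/2$. The total is at most $c_0^2$. The matrices $u^{(k)}y_l^\top$ are orthogonal, so (20) gives normalized Frobenius risk at least $cr_0/d$.

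For the spectral norm, use the same construction with $r_0=1$, together with $\|A\|\ge\|A^\top u^{(1)}\|/\|u^{(1)}\|$. This gives $c/d$.

Now let $h_0=(n/N^2)^{1/(2s+1)}$. If $h_0>1/N$, then $\rho^2=n/(N^2h_0)<1/d$, and the proof is complete. So assume $h_0\le1/N$. It suffices to prove a lower bound $c\rho^2$ for the normalized spectral risk over matrices of rank one.

**Step 2: selection that hides the interaction.** Put
$$h=h_0/256,\qquad\delta_1=c_0h^{s_1},\qquad\delta_2=c_0h^{s_2}\le\delta_1,\qquad\delta=\delta_1\delta_2\asymp\rho.$$
Define $v\in\{\pm1\}^n$ by $v_{2l-1}=-v_{2l}=\zeta_l$, with $v_n=v_{n-1}$ if $n$ is odd. Let $u$ be the same vector for $\zeta\equiv1$. Set all weights $\nu_i=1$, except that $\nu_{n-1}=\nu_n=1/2$ if $n$ is odd. Then $\sum_i\nu_iu_i=\sum_j\nu_jv_j=0$. Take $M=\delta uv^\top$.

Let $\omega_0,\omega_1,\dots$ be independent uniform signs, independent of $\zeta$. For $x=(b+t)h$, with $b$ an integer and $0\le t\le1$, define
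$$\xi(x)=\omega_b\cos(\pi t/2)+\omega_{b+1}\sin(\pi t/2),$$
where $\pi$ now denotes the usual constant. This function is Lipschitz with constant $C/h$ and satisfies $\xi^2\le2$. At each $x$ its law is symmetric, and $\mathbb E\xi(x)^2=1$. Define the following functions of $x\in[0,1]$:
$$\theta=\tanh(\delta x),\qquad\beta_3=\theta(1-\xi^2),\qquad g_1=\delta_1\xi,\qquad g_2=\frac{\theta\xi}{\delta_1(1-\theta\beta_3)},$$
$$\varphi_i=\frac{1+u_ig_1}2,\qquad\psi_j=\frac{1-v_jg_2}{2(1-\theta g_1g_2)\cosh(\delta x)}.$$

The function $\varphi_i-1/2$ has size $O(\delta_1)$ and Lipschitz constant $O(\delta_1/h)$, with absolute implied constants. The same holds for $\psi_j-1/2$ with $\delta_2$. Their Hölder constants of orders $s_1$ and $s_2$ are therefore $O(c_0)$. For small $c_0$, these functions satisfy (b) and (c) for every $\omega$.

Use $\exp(xm_{ij})=\cosh(\delta x)(1+u_iv_j\theta)$ and the identities
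$$1-\theta g_1g_2=\frac{1-\theta^2}{1-\theta\beta_3},\qquad\theta-g_1g_2=\beta_3\,\frac{1-\theta^2}{1-\theta\beta_3}.$$
Multiplying out gives
$$Q_{ij}(x):=4\exp(xm_{ij})\,\varphi_i(x)\,\psi_j(x)=1+u_i\beta_1+v_j\beta_2+u_iv_j\beta_3,\tag{21}$$
where
$$\beta_1=\frac{g_1-\theta g_2}{1-\theta g_1g_2},\qquad\beta_2=\frac{\theta g_1-g_2}{1-\theta g_1g_2}.$$
Both $\beta_1$ and $\beta_2$ are odd functions of $\xi$. Hence, for small $c_0$ and every $x$,
$$\mathbb E_\omega\beta_1=\mathbb E_\omega\beta_2=\mathbb E_\omega\beta_3=0,\qquad|\beta_1|\le2\delta_1,\quad|\beta_2|\le2\delta_2,\quad|\beta_3|\le\delta,\tag{22}$$
and $3/4\le Q_{ij}\le5/4$.

**Step 3: a more informative experiment.** For each $(i,j)$, observe an independent Poisson process on $[0,1]$ with intensity $(p/5)\nu_i\nu_jQ_{ij}(x)$. Its total mass is some $\lambda_{ij}\le1/4$.

Declare the entry missing if the process is empty, and otherwise report one of its points uniformly at random. By (21), this produces exactly the observed data of model (1)–(2), with
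$$a_{ij}=\frac{4p}5\,\nu_i\nu_j\,\frac{1-\exp(-\lambda_{ij})}{\lambda_{ij}}\int_0^1\exp(xm_{ij})\,dx\in[p/10,\,p].$$
These distributions belong to $\mathcal P$, and the reporting rule does not depend on the parameters. It therefore suffices to prove the bound for the Poisson data.

By (21) and the balance of $u$ and $v$, the pooled locations form a homogeneous Poisson process of rate at most $N$. Its law depends on neither $\zeta$ nor $\omega$. Given the locations, $\zeta$ and $\omega$, the labels $(i,j)$ are independent. The label at $x$ has density $Q_{ij}(x)$ with respect to the probability distribution $\bar\nu\propto\nu_i\nu_j$.

**Step 4: the divergence between mixtures.** Condition on the locations, sort them, and cut at every gap longer than $2h$. Different clusters involve disjoint sets of signs $\omega_b$, so their labels remain independent after averaging over $\omega$. For a cluster $x_1,\dots,x_m$, the label density with respect to $\bar\nu^{\otimes m}$ is
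$$\mathcal L_\zeta=\mathbb E_\omega\prod_{a=1}^mQ_{i_aj_a}(x_a)\ge2^{-m}.$$
If $m=1$, then $\mathcal L_\zeta=1$ by (22).

For $m\ge2$, expand the product into $4^m$ terms using (21). There are three kinds of terms.

- A term containing neither $\beta_2$ nor $\beta_3$ does not depend on $\zeta$.
- A term consisting of a single $\beta_2$ has mean zero.
- Every other term contains a $\beta_3$, or a $\beta_2$ together with another $\beta_1$ or $\beta_2$. Since $\delta_2\le\delta_1$, it is at most $4\delta$ in absolute value.

Let $\zeta'$ differ from $\zeta$ in one sign. Then $|\mathcal L_\zeta-\mathcal L_{\zeta'}|\le8\delta\,4^m$. The difference vanishes unless some label lies in a flipped column, which has $\bar\nu^{\otimes m}$-probability at most $3m/n$. Bounding Kullback–Leibler divergence by chi-squared divergence, the cluster contributes at most
$$\frac{3m}n\,(8\delta\,4^m)^2\,2^m\le\frac{192\,\delta^2\,64^m}n.$$

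The expected number of clusters of size $m$ is at most the expected number of increasing $m$-tuples of locations with gaps at most $2h$. This is at most $N(2Nh)^{m-1}$. Since $Nh\le1/256$, the divergence between the two mixtures is at most
$$\frac{192\,\delta^2}n\sum_{m\ge2}64^mN(2Nh)^{m-1}\le\frac{C\delta^2N^2h}n=Cc_0^4\,\frac{N^2h^{2s+1}}n\le Cc_0^4,$$
with $C$ absolute. For small $c_0$ this is at most $1/2$, so (20) applies.

**Step 5: the risk.** We have $M^\circ y_l=2\delta\zeta_lPu$ and $\|Pu\|^2\ge n-1$. Given an estimator $\check M$, set
$$\hat\zeta_l=\frac{(Pu)^\top\check My_l}{2\delta\|Pu\|^2}.$$
The vectors $y_l/\sqrt2$ are orthonormal, so
$$\|\check M-M^\circ\|^2\ge\frac{\|(\check M-M^\circ)^\top Pu\|^2}{\|Pu\|^2}\ge2\delta^2\|Pu\|^2\sum_l(\hat\zeta_l-\zeta_l)^2.$$
By (20), the risk averaged over $(\zeta,\omega)$ is at least $c\,n^2\delta^2\asymp n^2\rho^2$. Together with Step 1, this proves the theorem. ∎
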